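# Sharp approximation ratios for allocation with costly inspection under ambiguity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal assigns one good to one of $n\ge2$ agents. Money cannot be used, but reports can be inspected at a common cost. The agents' types are discrete, independent and identically distributed. The principal knows only a set containing their distribution and maximizes her worst-case expected payoff. We determine, for every $n$, the exact approximation ratio of lotteries over cut-off mechanisms when the set of distributions is arbitrary. It equals $(13-5\sqrt5)/2\approx0.910$ for two agents and decreases to $3/4$. An explicit monotone, dominant-strategy mechanism attains it. This answers two questions of Bayrak, Güler and Pınar (2017), who asked for a constant ratio and for a treatment of more than two distributions. We also show that their distribution-dependent guarantee does not hold as stated. Finally, for any finite set of distributions, we give a randomized mechanism that runs in expected polynomial time, is exactly Bayesian incentive compatible under each distribution, and is within any prescribed $\varepsilon$ of optimal.

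**Keywords:** optimal allocation; costly inspection; ambiguity; approximation ratio; cut-off mechanisms; linear programming

## 1. Introduction

This paper measures how much an ambiguity averse principal loses by using a simple rule to allocate a good under costly inspection. Consider a foundation with one grant to award. Every applicant wants the grant and knows what it would yield in his hands. The foundation cannot charge the applicants, but it can audit a claim at a cost and withdraw the grant if the claim is false.

When the yields are independent draws from a known distribution, a cut-off mechanism is optimal [3,5,11]. The highest report wins if it reaches the cut-off, and otherwise the winner is drawn by lot. The right cut-off depends on the distribution, which the foundation may not know.

Bayrak, Güler and Pınar [3] study the max–min problem over a set $\mathcal P$ of distributions. Their Theorem 1 solves it when one member of $\mathcal P$ is first-order stochastically dominated by all the others. Their Theorem 2 treats two distributions without this assumption. It states that a certain lottery over at most two consecutive cut-offs earns a fraction $1-1/\underline\mu$ of the optimum, where $\underline\mu$ is the smallest mean in $\mathcal P$. They leave open a constant ratio and the extension to more distributions.

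We settle both questions. After preliminaries in Section 2, we prove the following in Section 3 for the symmetric model of [3].

* For every $n\ge 2$ and every set $\mathcal P$, an explicit lottery over cut-offs earns a fraction $1-r_n>3/4$ of the optimum. We give $r_n$ in closed form. No larger constant is valid for such lotteries, even with two distributions (Theorem 1).
* For every $n\ge 2$, lotteries over two consecutive cut-offs have a strictly smaller worst-case ratio, bounded by a quantity that tends to $1/2$. This persists when $\underline\mu$ is arbitrarily large, so the guarantee in [3, Theorem 2] is incorrect. Example 1 is a small counterexample.
* For finite $\mathcal P$, a more elaborate Bayesian mechanism earns a fraction $1-\varepsilon/\underline\mu$ of the optimum, in expected time polynomial in the input and $1/\varepsilon$ (Theorem 2).

The closest later works are those of Bayrak, Koçyiğit, Kuhn and Pınar [4] and Chen, Hu and Yang [9]. They find optimal mechanisms, also for asymmetric agents, when the ambiguity set is specified through supports and means. Those results do not cover an arbitrary set of priors. Hu and Li [10] treat several goods under a known prior.

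Our mechanisms build on the favoured-agent mechanism of Ben-Porath, Dekel and Lipman [5]. Hedging with a random threshold is familiar from robust pricing [6] and auctions [1]. Theorem 2 adapts the sampling and multiplicative-weights methods developed for auctions in [7,8]. The additions here are the treatment of several priors and the use of inspection to make the incentive constraints hold exactly.

## 2. Model

There are $n\ge2$ agents with types in $T=\{1,\dots,m\}$, and an inspection costs $K>0$. Types are independent draws from a mass function $f$, with distribution function $F$ on $\mathbb R$ and mean $\mu_f$. We allow $f_i=0$, but all negative results are also proved under the full-support assumption of [3].

Suppose an agent reports $i$ and the others report $t^{-1}$. Let $a(i,t^{-1})$ be the probability that he receives the good, and $s(i,t^{-1})$ the probability that he receives it uninspected. Both are invariant under permutations of $t^{-1}$ and satisfy
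$$0\le s\le a,\qquad \sum_{j=1}^n a(t_j,t^{-j})\le1\quad\forall t\in T^n. \tag{1}$$
Let $\pi_f(t^{-1})$ be the probability of $t^{-1}$ under $f$. Let $A_f(i)$ and $S_f(i)$ be the expectations of $a(i,\cdot)$ and $s(i,\cdot)$ under $\pi_f$. An inspected liar loses the good, so incentive compatibility under $f$ reads
$$A_f(i)\ge S_f(j)\quad\forall i,j\in T. \tag{2}$$
The principal's expected payoff is
$$V_f(a,s)=n\sum_{i\in T}f_i\big[(i-K)A_f(i)+KS_f(i)\big].$$
This is $n$ times the per-agent objective of [3], which does not affect ratios.

### 2.1 Structure of cut-off mechanisms

Let $X$ be one agent's type, $Y$ the highest type among the other $n-1$ agents, and $M=\max\{X,Y\}$. For $y\ge0$ define
$$I_f(y)=\mathrm E_f(y-X)^+=\int_0^yF(z)\,dz .$$
This function is non-decreasing and 1-Lipschitz, and
$$\mu_f+I_f(y)=\mathrm E_f\max\{X,y\}. \tag{3}$$
Let $\nu_f$ be the unique solution of $I_f(\nu_f)=K$, and put
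$$B_f=\mathrm E_f\max\{M,\nu_f\}-K=\mu_f+\mathrm E_f\big(I_f(Y)-K\big)^+ . \tag{4}$$
The second equality follows from (3) with $y=\max\{Y,\nu_f\}$.

The next two propositions restate known facts from [3,5] in the form we need.

**Proposition 1.** *If $(a,s)$ satisfies (1) and (2), then*
$$V_f(a,s)\le \mathrm E_f\sum_{j=1}^n a(t_j,t^{-j})\big(\max\{t_j,\nu_f\}-K\big)\le B_f. \tag{5}$$

*Proof.* By (2) and the identity $K=\sum_if_i(\nu_f-i)^+$,
$$K\sum_jf_jS_f(j)\le K\min_iA_f(i)\le\sum_if_i(\nu_f-i)^+A_f(i).$$
This gives the first inequality. The second follows from (1), because $\nu_f-K=\mathrm E_f\min\{X,\nu_f\}>0$. ∎

Every function $H:T\to[0,1]$ defines a mechanism as follows. Choose a favoured agent uniformly at random, and let $y$ be the highest report of the others. With probability $H(y)$, hold a *contest*: the highest of all $n$ reports wins, ties are broken uniformly, and the winner is inspected. Otherwise the favoured agent receives the good uninspected.

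**Proposition 2.** *In the mechanism defined by $H$, truthful reporting is a dominant strategy, and the payoff is*
$$V_f(H)=\mu_f+\mathrm E_f\big[H(Y)(I_f(Y)-K)\big]. \tag{6}$$

*Proof.* A liar keeps the good only if he is favoured and no contest is held. This event does not depend on his report, and he also receives the good in it when truthful. Given $Y=y$, a contest yields $\mu_f+I_f(y)-K$ by (3), and its absence yields $\mu_f$. ∎

The choice $H(y)=\mathbf 1\{y\ge c\}$, with $c\in\{1,\dots,m+1\}$, gives the cut-off mechanism of [3]. By (4)–(6), $B_f$ is the optimal payoff when $f$ is known.

A non-decreasing $H$ amounts to drawing $c$ at random with $\Pr(c\le y)=H(y)$. We call such a mechanism a *cut-off lottery*. Its allocation rule is non-decreasing in an agent's own report, since this holds for each cut-off. Algorithm 1 of [3] returns either one cut-off or a lottery over two consecutive cut-offs: in its notation, $i^*$ with probability $1-x$ and $i^*+1$ with probability $x$.

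## 3. Approximately optimal mechanisms under ambiguity

Let $\mathcal P$ be a non-empty set of distributions on $T$. The *value* of a mechanism is $\inf_{f\in\mathcal P}V_f$. The principal's problem is
$$\mathrm{OPT}=\max_{a,s}\Big\{\inf_{f\in\mathcal P}V_f(a,s)\ :\ \text{(1) holds, and (2) holds for all }f\in\mathcal P\Big\}.$$
Put $\underline\mu=\inf_{f\in\mathcal P}\mu_f$ and $B=\inf_{f\in\mathcal P}B_f$. The mechanism $H=0$ and Proposition 1 give
$$1\le\underline\mu\le \mathrm{OPT}\le B .$$
The number $B$ is what the principal could secure if she were told $f$ before choosing her mechanism. It also bounds the relaxation used in [3], which drops the variables $s$, because Proposition 1 uses only their expectations.

### 3.1 The exact ratio of cut-off lotteries

We begin with an additive bound that contains the dominance theorem of [3]. Let $\nu^-=\inf_{f\in\mathcal P}\nu_f$. Let $\nu^+$ be the least $z\ge\nu^-$ such that $\mathrm E_f\max\{M,z\}-K\ge B$ for all $f\in\mathcal P$. It exists because the set of such $z$ is closed and contains all large numbers.

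**Proposition 3.** *Some cut-off lottery has value at least $B-(\nu^+-\nu^-)/4$. If $\nu^+=\nu^-$, a single cut-off is optimal.*

*Proof.* Let $H$ be the distribution function of the uniform law on $[\nu^-,\nu^+]$, which is a point mass if the endpoints coincide. Fix $f\in\mathcal P$ and put $c=\min\{\nu_f,\nu^+\}\in[\nu^-,\nu^+]$. Then $I_f(c)\le K$ and $\mathrm E_f\max\{M,c\}-K\ge B$. By (6),
$$V_f(H)\ge\mu_f-K+\mathrm E_f\big[H(Y)I_f(Y)+(1-H(Y))I_f(c)\big].$$
Since $I_f$ is non-decreasing and 1-Lipschitz, the bracket is at least
$$I_f(\max\{Y,c\})-H(Y)(c-Y)^+-(1-H(Y))(Y-c)^+ .$$
At most one of the subtracted terms is non-zero, and only if $\nu^-<Y<\nu^+$. That term is at most
$$\frac{(Y-\nu^-)(\nu^+-Y)}{\nu^+-\nu^-}\le\frac{\nu^+-\nu^-}{4}.$$
Taking expectations and using (3) completes the proof. ∎

If $g\in\mathcal P$ is first-order dominated by every other $f\in\mathcal P$, then $\nu_f\ge\nu_g$ and $\mathrm E_f\max\{M,\nu_g\}-K\ge B_g$. Hence $\nu^+=\nu^-$, which recovers [3, Theorem 1].

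For the main result, define
$$\sigma_n=\frac{\sqrt{(n-1)(n+3)}-(n-1)}2,\qquad r_n=(1-\sigma_n^2)^{1/(n-1)}\Big(\frac{\sigma_n}{1+\sigma_n}\Big)^2 .$$
Thus $\sigma_n$ is the root in $(0,1)$ of $\sigma^2=(n-1)(1-\sigma)$.

**Theorem 1.** *Let $n\ge2$.*

*(a) For every $m$, $K$ and $\mathcal P$, Algorithm 1 returns a cut-off lottery of value at least $(1-r_n)B\ge(1-r_n)\mathrm{OPT}$. The ratio $1-r_n$ decreases strictly to $3/4$ as $n\to\infty$.*

*(b) For every $\varepsilon>0$, there is an instance with $n$ agents, two full-support distributions and $\underline\mu>1/\varepsilon$ in which:*

* *every cut-off lottery has value below $(1-r_n+\varepsilon)\mathrm{OPT}$;*
* *every lottery over at most two consecutive cut-offs has value below $(1-(1+\sigma_n)r_n+\varepsilon)\mathrm{OPT}$.*

> **Algorithm 1.** A cut-off lottery for an arbitrary set $\mathcal P$
>
> 1. Set $B=\inf_{f\in\mathcal P}B_f$, with $B_f$ given by (4).
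> 2. For $y\in T$, set $b(y)=\min\{y,B\}$ and $d(y)=K-(y-B)^+$.
> 3. Return the mechanism defined by
> $$H^*(y)=\begin{cases}r_n\,b(y)/d(y)&\text{if }d(y)>r_n\,b(y),\\ 1&\text{otherwise.}\end{cases}$$

*Proof.* Write $r=r_n$. We first prove a scalar inequality, then use it to bound the loss of $H^*$, and finally construct the instances for (b).

**Claim 1.** *For $q\in[0,1)$ and $x\in(0,1)$,*
$$(1-x)\Big(q-\frac rx\Big)\le\frac r{1-q^{n-1}} .$$

*Proof.* Put $\sigma=\sqrt{1-q^{n-1}}$. The function $(1-\sigma^2)^{1/(n-1)}\sigma^2/(1+\sigma)^2$ has logarithmic derivative
$$\frac{2\,[(n-1)(1-\sigma)-\sigma^2]}{(n-1)\,\sigma\,(1-\sigma^2)}$$
on $(0,1)$, so it is maximized at $\sigma_n$. Equivalently,
$$r_n=\max_{0\le q<1}\ \frac{q}{\big(1+(1-q^{n-1})^{-1/2}\big)^2}. \tag{7}$$
By (7) and the Cauchy–Schwarz inequality,
$$q\le r\Big(1+\frac1\sigma\Big)^2\le r\Big(\frac1x+\frac1{(1-x)\sigma^2}\Big).$$
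Rearranging proves the claim. ∎

For each $q\in(0,1)$, the fraction in (7) increases strictly to $q/4$ as $n\to\infty$. Therefore $r_n$ increases strictly to $1/4$.

*Part (a).* The function $b$ is positive and non-decreasing, and $d$ is non-increasing. Hence $H^*$ is non-decreasing and defines a cut-off lottery. In both branches of its definition,
$$H^*(y)\,d(y)\le r\,b(y)\le rB. \tag{8}$$
Fix $f\in\mathcal P$. There are two cases.

*Case 1: $\mu_f\ge B$.* By (3), a contest at $Y=y$ yields at least $\max\{B,y\}-K=B-d(y)$. Without a contest the payoff is at least $B$. The payoff conditional on $Y=y$ is thus at least $B-H^*(y)d(y)$, which is at least $(1-r)B$ by (8).

*Case 2: $\mu_f<B$.* By (4) and (6), $B_f-V_f(H^*)=\mathrm E_f\,\ell(Y)$, where
$$\ell(y)=(I_f(y)-K)^+-H^*(y)\,(I_f(y)-K).$$
We show that every $y$ in the support of $f$ satisfies
$$\ell(y)\le r\int_0^{b(y)}\frac{dz}{1-F(z)^{n-1}} . \tag{9}$$
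The integral is finite because $F(z)\le 1-f_y$ for $z<y$.

Suppose first that $I_f(y)\le K$. Since $I_f(y)\ge(y-\mu_f)^+\ge(y-B)^+$, inequality (8) gives
$$\ell(y)=H^*(y)(K-I_f(y))\le H^*(y)d(y)\le r\,b(y).$$
This implies (9), as the integrand is at least one.

Suppose next that $I_f(y)>K$, and put $x=H^*(y)$. If $x=1$, then $\ell(y)=0$. Otherwise $0<x<1$ and $d(y)=r\,b(y)/x$. The Lipschitz property and the identity $y-b(y)=(y-B)^+$ give
$$I_f(y)-K\le I_f(b(y))-d(y)=\int_0^{b(y)}\Big(F(z)-\frac rx\Big)dz .$$
Multiplying by $1-x$ and applying Claim 1 with $q=F(z)$ yields (9).

Now take expectations in (9). Since $\Pr_f(Y>z)=1-F(z)^{n-1}$,
$$\mathrm E_f\,\ell(Y)\le r\int_{\{0\le z<B\,:\,F(z)<1\}}\frac{\Pr_f(Y>z)}{1-F(z)^{n-1}}\,dz\le rB .$$
Hence $V_f(H^*)\ge B_f-rB\ge(1-r)B$, and (a) is proved.

*Part (b).* Put $\sigma=\sigma_n$, $q=(1-\sigma^2)^{1/(n-1)}$ and $\kappa=q\sigma/(1+\sigma)$. Then
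$$0<\kappa<q<1,\qquad \sigma^2(q-\kappa)=\sigma\kappa=(1+\sigma)r .$$
Averaging with weights $\sigma/(1+\sigma)$ and $1/(1+\sigma)$ shows that
$$\max\{\kappa x,\ \sigma\kappa(1-x)\}\ge r\qquad\forall x\in\mathbb R. \tag{10}$$

For a large integer $k$, take $m=k^2$, $K=\kappa k$ and $\gamma=(q-\sigma\kappa)/(nk)$. Let $\mathcal P=\{h,g\}$, where $h$ is the point mass at $k+1$ and
$$g_1=q,\qquad g_k=1-q-\gamma,\qquad g_m=\gamma .$$
We have $I_g(1)=0$, $I_g(k)=q(k-1)$ and $I_g(m)=m-\mu_g$. The last two exceed $K$ for large $k$. As $k\to\infty$ with $n$ fixed,
$$\begin{aligned}
\mu_g/k&\to1-q+(q-\sigma\kappa)/n,\\
\Pr\nolimits_g(Y=k)\,(I_g(k)-K)/k&\to\sigma^2(q-\kappa)=\sigma\kappa,\\
\Pr\nolimits_g(Y=m)\,(I_g(m)-K)/k&\to(n-1)(q-\sigma\kappa)/n .
\end{aligned}$$
These limits sum to one, so $B_g=(1+o(1))k$ by (4). Also $B_h=k+1$ and $\underline\mu\to\infty$.

Let $H^0$ be the indicator of $\{k,m\}$. By (6), it earns $B_g$ under $g$ and $B_h$ under $h$. It is feasible by Proposition 2, so $\mathrm{OPT}=B=(1+o(1))k$.

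On the other hand, (6) gives, uniformly in $H$,
$$\frac{V_h(H)}k=1-\kappa H(k+1)+o(1),\qquad \frac{V_g(H)}k\le1-\sigma\kappa\,(1-H(k))+o(1).$$
A cut-off lottery has $H(k+1)\ge H(k)$. By (10), its value is at most $(1-r+o(1))k$. A lottery over at most two consecutive cut-offs has $H(k)=0$ or $H(k+1)=1$. Since $\sigma\kappa<\kappa$, its value is at most $(1-(1+\sigma)r+o(1))k$.

Fix $k$ so large that $\underline\mu>1/\varepsilon$ and both bounds in (b) hold with $\varepsilon/2$ in place of $\varepsilon$. Mix $g$ and $h$ with a small amount of the uniform distribution on $T$. The payoff (6) is continuous in $f$, uniformly in $H$. Moreover $H^0$ remains feasible, so its value still bounds $\mathrm{OPT}$ from below. Thus (b) holds for the perturbed, full-support distributions. ∎

The table lists rounded values of the two bounds.

| $n$ | 2 | 3 | 5 | 10 | 100 | $\to\infty$ |
|---|---|---|---|---|---|---|
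| Exact ratio of Algorithm 1 | 0.910 | 0.878 | 0.846 | 0.813 | 0.762 | 3/4 |
| Upper bound on the ratio of the algorithm in [3] | 0.854 | 0.789 | 0.719 | 0.644 | 0.527 | 1/2 |

Algorithm 1 depends on $\mathcal P$ only through the number $B$. For finite $\mathcal P$, the best cut-off lottery for a given instance solves the linear program
$$\max\{v:\ v\le V_f(H)\ \ \forall f\in\mathcal P,\quad 0\le H(1)\le\dots\le H(m)\le1\}, \tag{11}$$
which has $m+1$ variables. Its solution meets the guarantees of both Proposition 3 and Theorem 1(a), and is never worse than the output of the algorithm in [3].

With two agents, the comparison with $B$ cannot be improved by any feasible mechanism.

**Proposition 4.** *For $n=2$, the infimum of $\mathrm{OPT}/B$ over all instances is $1-r_2=(13-5\sqrt5)/2$. The infimum is the same over instances with two full-support distributions.*

*Proof.* Theorem 1(a) gives the lower bound. For the upper bound, use the instance above with $h$ moved to the point mass at $k$. Still $B=(1+o(1))k$. Take any feasible mechanism and put $\lambda=a(1,k)$.

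Constraint (2) under $h$ gives $s(k,k)\le\lambda$, and (1) gives $a(k,k)\le1/2$. Hence $V_h\le k-K(1-2\lambda)$.

For large $k$ we have $\nu_g=1+K/q<k$. At each of the profiles $(1,k)$ and $(k,1)$, the sum in (5) for $g$ is at most $k-K-\lambda(k-\nu_g)$. Therefore
$$V_g\le B_g-2\lambda g_1g_k(k-\nu_g)=(1-2\lambda\sigma\kappa+o(1))k .$$
Inequality (10) with $x=1-2\lambda$ gives $\mathrm{OPT}\le(1-r_2+o(1))k$.

Finally, fix $k$ and let full-support pairs converge to $(h,g)$. Their optimal mechanisms have a convergent subsequence, whose limit is feasible for $\{h,g\}$. Thus $\mathrm{OPT}$ is upper semicontinuous in the pair. Since $B$ is continuous, the last assertion follows. ∎

### 3.2 An approximation scheme for finitely many distributions

To exceed the ratio $1-r_n$ one must go beyond cut-off lotteries. The next mechanism does so, at the price of simplicity and of dominant strategies. It is a randomized procedure that maps reports to an outcome. Its random choices are made after the reports are submitted, and $a$ and $s$ are the resulting outcome probabilities.

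**Theorem 2.** *Let $\mathcal P$ be finite and explicitly listed, let $0<\varepsilon\le1$, and let all data be rational. There is a mechanism that satisfies (1), satisfies (2) exactly for every $f\in\mathcal P$, and has value at least*
$$\mathrm{OPT}-\varepsilon\ \ge\ (1-\varepsilon/\underline\mu)\,\mathrm{OPT}.$$
*It runs in expected time polynomial in $n$, $m$, $|\mathcal P|$, $1/\varepsilon$ and the bit length of the data. The same holds if every $A_f$ is required to be non-decreasing, with $\mathrm{OPT}$ replaced by the optimum under that requirement.*

If $K>m$, then $H=0$ attains every $B_f$ and is optimal in both versions. We therefore assume $K\le m$.

Let $\mathcal X$ be the convex set of symmetric pairs $x=(a,s)$ satisfying (1). Let $\mathcal C$ consist of the linear functions $A_f(i)-S_f(j)$ for $f\in\mathcal P$ and $i,j\in T$. In the monotone version, add the functions $A_f(i+1)-A_f(i)$ for $i<m$. Set
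$$\theta=\frac{\varepsilon}{4m},\qquad \Lambda=\frac{4nm^3}{\varepsilon},\qquad \eta=\frac{\varepsilon}{8\Lambda}.$$
List the functions $V_f+\Lambda C$, for $f\in\mathcal P$ and $C\in\mathcal C\cup\{0\}$, as $G_1,\dots,G_D$. Put $N=\lceil\eta^{-2}\ln D\rceil$.

For positive weights $w$, define coefficients $u_{fi}$ and $v_{fi}$ by collecting terms:
$$\sum_{e=1}^Dw_eG_e=\sum_{f\in\mathcal P}\sum_{i\in T}\big[u_{fi}A_f(i)+v_{fi}S_f(i)\big].$$
At a profile $t$, assign scores to the $2n+1$ outcomes:

* keeping the good scores $0$;
* giving it to agent $j$ with inspection scores $\sum_fu_{f,t_j}\pi_f(t^{-j})$;
* giving it to agent $j$ without inspection scores $\sum_f(u_{f,t_j}+v_{f,t_j})\pi_f(t^{-j})$.

Let $x[w]\in\mathcal X$ be the rule that picks uniformly among the outcomes of highest score.

> **Algorithm 2.** A nearly optimal mechanism, run after the reports are received
>
> 1. With probability $\theta$, do the following and stop. Pick an agent uniformly. If he reported $i$, give him the good with inspection with probability $i/m$, and otherwise keep it.
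> 2. Set $w^1=(1,\dots,1)$. For $\tau=1,\dots,N$:
>    * write $(a^\tau,s^\tau)=x[w^\tau]$, and draw a fresh $z_f\in T^{n-1}$ from $\pi_f$ for each $f\in\mathcal P$;
>    * compute $\widehat G_e^\tau$ from $G_e$ by substituting $a^\tau(i,z_f)$ for $A_f(i)$ and $s^\tau(i,z_f)$ for $S_f(i)$;
>    * set $w^{\tau+1}_e=w^\tau_e\big(1-\eta\widehat G^\tau_e/(2\Lambda)\big)$ for all $e$.
> 3. Draw $\tau$ uniformly from $\{1,\dots,N\}$ and apply $x[w^\tau]$ to the reports.

*Proof of Theorem 2.* We show that steps 2 and 3 are nearly optimal and nearly feasible, and that step 1 restores feasibility. Let $x^*$ be optimal in the version considered, with value $Z$. Then $Z\ge\underline\mu\ge1$ and $G_e(x^*)\ge Z$ for every $e$.

By symmetry, $\sum_ew_eG_e(x)$ equals $1/n$ times the sum over $t\in T^n$ of the expected score of the outcome that $x$ chooses at $t$. Hence $x[w]$ maximizes this function over $\mathcal X$. With $p^\tau=w^\tau/\sum_ew^\tau_e$, it follows that
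$$\sum_ep^\tau_e\,G_e(x[w^\tau])\ge Z. \tag{12}$$

We have $|(i-K)a+Ks|=|(i-K)(a-s)+is|\le m$ whenever $0\le s\le a\le1$. Thus $|\widehat G^\tau_e|\le nm+\Lambda\le2\Lambda$.

We use the multiplicative-weights inequality [2, Theorem 2.1]. For any costs $c^\tau_e\in[-1,1]$, any $0<\eta\le1/2$, unit initial weights and updates $w_e\leftarrow w_e(1-\eta c^\tau_e)$, it states that every $e$ satisfies
$$\sum_{\tau=1}^N p^\tau\!\cdot c^\tau\le\sum_{\tau=1}^N c_e^\tau+\eta\sum_{\tau=1}^N|c_e^\tau|+\frac{\ln D}\eta .$$
With $c^\tau=\widehat G^\tau/(2\Lambda)$, we obtain on every sample path
$$\frac1N\sum_\tau\widehat G^\tau_e\ \ge\ \frac1N\sum_\tau p^\tau\!\cdot\widehat G^\tau-4\Lambda\eta .$$
Conditionally on the earlier rounds, $\widehat G^\tau_e$ has mean $G_e(x[w^\tau])$. Put $\bar x=\mathrm E\,\frac1N\sum_\tau x[w^\tau]\in\mathcal X$. Taking expectations and using (12) gives $G_e(\bar x)\ge Z-\varepsilon/2$ for all $e$. Since $|V_f|\le m$ on $\mathcal X$,
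$$V_f(\bar x)\ge Z-\varepsilon/2\quad\forall f\in\mathcal P,\qquad C(\bar x)\ge-m/\Lambda\quad\forall C\in\mathcal C .$$

Step 1 is the rule $x^\circ$ with $a^\circ(i,\cdot)=i/(nm)$ and $s^\circ=0$. It satisfies $C(x^\circ)\ge1/(nm)$ for every $C\in\mathcal C$. Step 2 does not use the reports, so Algorithm 2 implements exactly $x=(1-\theta)\bar x+\theta x^\circ$. Consequently
$$C(x)\ge-\frac m\Lambda+\frac\theta{nm}=0,\qquad V_f(x)\ge V_f(\bar x)-2m\theta\ge Z-\varepsilon .$$

Finally, $D=O(|\mathcal P|^2m^2)$ and $N=O(n^2m^6\varepsilon^{-4}\ln D)$. Each round evaluates scores at $m|\mathcal P|$ profiles. Each weight is a product of at most $N$ rationals of polynomial bit length. Rational probabilities can be sampled exactly with fair coins in expected polynomial time. This proves the running-time bound. ∎

We close with an instance that can be checked by hand.

**Example 1.** Let $n=2$, $K=6$ and $T=\{1,\dots,91\}$. Let $h$ be the point mass at $62$, and let $g$ be uniform on $\{1,46,91\}$. Formula (6) gives
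$$V_h(H)=62-6H(62),\qquad V_g(H)=46-2H(1)+3H(46)+13H(91).$$
Hence $B_h=B_g=62$. The indicator of $\{46,91\}$ attains both, so $\mathrm{OPT}=62$.

A cut-off lottery with $H(46)=x$ has value at most $\min\{62-6x,\,59+3x\}\le60$. Program (11) attains $60$ by drawing cut-off $46$ with probability $1/3$ and cut-off $63$ otherwise. A lottery over at most two consecutive cut-offs has $H(46)=0$ or $H(62)=1$, so its value is at most $59$.

Here $\underline\mu=46$, so [3, Theorem 2] promises at least $62\cdot45/46>60.6$. No cut-off lottery reaches this value. By the continuity argument in Theorem 1(b), the gap survives a small perturbation to full support. The proof in [3] assumes that moving the cut-off by one type changes the per-agent payoff by at most $1/n$. Under $h$, moving it from $63$ to $62$ changes that payoff by $3$.

## 4. Concluding remarks

For symmetric agents and an arbitrary set of priors, cut-off lotteries guarantee exactly the fraction $1-r_n$ of the max–min optimum. This fraction always exceeds $3/4$, and attaining it requires knowing only one number about the set. For finitely many priors, a Bayesian mechanism running in expected polynomial time comes arbitrarily close to the optimum.

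Two questions remain open. For $n\ge3$, Theorem 1 gives $\mathrm{OPT}/B\ge1-r_n$, but we do not know the exact infimum, since general mechanisms can use the reports to learn about the prior. We also do not know the best ratio achievable by arbitrary dominant-strategy mechanisms.
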